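# The Minimax Value of a Correctly Specified Treatment Rule Class under Known Covariate Shift Is at Most Logarithmic in Its VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized treatment rule (ITR) is often learned in one population and used in another. Adjusting for the difference can be costly, and a common view is that the cost can be avoided when the class of candidate rules contains the optimal rule. We determine how much this assumption lowers the minimax regret. Our setting has a binary treatment and bounded but otherwise unrestricted outcomes, with known covariate distributions and propensity score. We assume neither overlap nor a margin condition. For every class of VC dimension $V$, every source and target population and every sample size $n$, correct specification lowers the minimax regret by a factor of at most $C\log(2V)$, with $C$ an absolute constant. A factor of order $\log V/\log\log V$ can occur. For an arbitrary class the factor is at most $C\log(2n)$, and one entropy condition determines both minimax regrets to that accuracy. The upper bounds are attained by rule-dependent weights that combine importance and overlap weights at several scales and need no knowledge of whether the class is correct.

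## 1 Introduction

An *individualized treatment rule* (ITR) assigns a treatment to each subject according to the subject's covariates. In medicine and public policy the rule is usually chosen from a restricted class, such as linear rules or shallow trees, by maximizing a weighted estimate of its mean outcome (Zhao et al., 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The class is *correctly specified* if it contains a rule that is optimal among all rules.

When the data come from a source population and the rule is meant for a different target population, the choice of weights becomes delicate. Importance weights give unbiased estimates of target values, but they can be very variable. Overlap weights (Li et al., 2018) are stable, but they describe another population. Kallus (2021) observed that a correctly specified class has the same optimal rule in every population, and proposed retargeting the objective to gain precision. Chen et al. (2021) developed this observation for covariate shift. Their kernel balancing weights move between the two weightings, with the overlap end intended for correct classes and the importance end for misspecified ones. They proved that the weights converge, but did not quantify the regret that correct specification saves.

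Results for other losses suggest that the saving could be large. In regular parametric models under covariate shift, unweighted maximum likelihood is optimal when the model is correct, while misspecification calls for reweighting (Shimodaira, 2000; Ge et al., 2024). For squared loss over large classes, the correctly specified and misspecified minimax rates can differ by a power of $n$ even without shift (Rakhlin et al., 2017).

Existing regret bounds do not settle the question for ITRs. The familiar rate $(V/n)^{1/2}$ is attained by correctly specified instances (Massart and Nédélec, 2006; Kitagawa and Tetenov, 2018), and there are extensions to transfer and limited overlap (Hanneke and Kpotufe, 2019; Jin et al., 2025). These lower bounds choose a hard distribution or a hard class, so they do not describe the populations and the class in a given study. Theory that applies to a given design is well developed for a single functional or a choice between two rules (Donoho, 1994; Yata, 2021; Mou et al., 2023). Comparing two rules at a time, however, misses the effect of the size of the class.

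In this paper we compare the two minimax regrets for each class and each known design separately, with bounded and otherwise unrestricted outcomes. We prove that their ratio is at most $C\log(2V)$. The bound involves neither the sample size nor any measure of overlap. Hence a fixed class such as the linear rules has the same minimax rate with and without correct specification, along every sequence of designs. We also show that the bound is sharp up to a factor $\log\log V$, and we treat classes of infinite VC dimension up to a factor $\log n$. To our knowledge these comparisons are new.

The main difficulty is that a correctly specified treatment effect must share its sign pattern with a rule in the class, which excludes the usual priors with independent signs. We use two constructions that respect this constraint. The first makes the effect proportional to the error probability of the procedure under study, through a fixed point. The second places effects at many scales at once, using the residuals of optimal lossy codes for the rule.

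## 2 Preliminaries

We observe i.i.d. triples $(X_i,A_i,Y_i)$, $i=1,\dots,n$, from the source population. The covariate $X$ has law $P$ on a measurable space $\mathcal X$. The treatment $A\in\{0,1\}$ has propensity score $\pi(x)=\mathbb P(A=1\mid X=x)$, and $Y=Y(A)$ is the outcome. In the target population the covariate has law $Q$. We call $(P,\pi,Q)$ the *design*.

**Assumption 1.** (Unconfoundedness and mean exchangeability) In the source population, $(Y(0),Y(1))$ is independent of $A$ given $X$. The conditional mean $\mu_a(x)$ of $Y(a)$ is the same in both populations.

**Assumption 2.** (Bounded outcomes) The potential outcomes lie in $[-1,1]$. Their conditional laws are otherwise unrestricted.

**Assumption 3.** (Known design) Procedures may depend on $(P,\pi,Q)$.

There is no positivity assumption: $\pi$ may equal 0 or 1, and $Q$ may charge sets that $P$ does not. Assumption 3 separates the cost of reweighting from the cost of estimating the weights.

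Let $\mathcal D$ be a nonempty class of measurable rules $d:\mathcal X\to\{0,1\}$, and put $\tau=\mu_1-\mu_0$. The target value of a rule is $\mathcal V(d)=\int(\mu_0+d\tau)\,dQ$. A procedure $\hat d$ is a jointly measurable, possibly randomized, data-dependent rule. Its *regret* is $\sup_{d\in\mathcal D}\mathcal V(d)-\mathbb E\mathcal V(\hat d)$.

The class is correctly specified if some $d\in\mathcal D$ satisfies $(2d-1)\tau\ge0$ everywhere. The regret then equals

$$\int|\tau(x)|\,\mathbb P\{\hat d(x)\ne d(x)\}\,dQ(x).\tag{1}$$

We compare two minimax regrets.

- $R_n$ is the minimax regret over all outcome laws, for procedures with values in $\mathcal D$.
- $R_n^{\rm c}$ is the minimax regret over the outcome laws for which $\mathcal D$ is correctly specified, for procedures that may return any rule.

Clearly $R_n^{\rm c}\le R_n$. Allowing arbitrary rules in $R^{\rm c}_n$ only strengthens our lower bounds. Requiring $(2d-1)\tau>0$ would not affect the results, because the effects used in those bounds can be perturbed by an arbitrarily small multiple of $2d-1$.

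## 3 Method

Define the *information measure* $N(dx)=n\,\pi(x)\{1-\pi(x)\}\,P(dx)$. Let $r=dQ/dN$, with $r=\infty$ on the singular part of $Q$. For bounded functions $f_d$ we use the scores

$$\widehat{\mathcal V}(d)=\sum_{i=1}^n f_d(X_i)\{A_i-\pi(X_i)\}Y_i,\qquad \mathbb E\widehat{\mathcal V}(d)=\int f_d\,\tau\,dN.$$

Importance weighting corresponds to $f_d=rd$, and overlap weighting to $f_d=bd$ for a constant $b>0$.

### 3.1 Any rule class: weights that depend on the rule

The function $\min(r,b)$ gives importance weights where information is plentiful and overlap weights where it is scarce. Put

$$a_b=\min(1,r/b),\qquad \nu_b=a_bQ,\qquad \rho_b=\nu_b/b .$$

Considering $\{r\le b\}$ and $\{r>b\}$ separately gives the following inequalities between measures, for $0<b'\le b$:

$$0\le Q-ba_bN\le\nu_b,\qquad a_b^2N\le\rho_b,\qquad Q\le\nu_b+bN,\qquad \nu_b\le\nu_{b'}\le (b/b')\nu_b.\tag{2}$$

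The first two show that $\nu_b$ controls both the bias and the variance of the weight $ba_b=\min(r,b)$.

Let $M(\nu,\varepsilon)$ be the largest number of rules in $\mathcal D$ with $\nu(d\ne d')>\varepsilon$ for all distinct pairs. Define

$$\varepsilon_n=\inf\{\varepsilon>0:\ \log M(\nu_b,\varepsilon)\le\varepsilon/b\ \text{ for all }b>0\}.\tag{3}$$

This adapts the entropy conditions for learning under a fixed distribution (Benedek and Itai, 1991) to a family of distances. Always $\varepsilon_n\le1$. If $\varepsilon_n=0$, then (2) and (3) with $b=2\varepsilon\to0$ show that any two rules agree $Q$-almost everywhere, so both minimax regrets vanish. We assume $\varepsilon_n>0$ from now on.

Fix a finite $\mathcal D_0\subset\mathcal D$ such that every $d\in\mathcal D$ has $Q(d\ne d')\le4\varepsilon_n$ for some $d'\in\mathcal D_0$. By (2), a maximal $2\varepsilon_n$-packing for $\nu_b$ with $b=2\varepsilon_n/n$ will do. Let $\eta_i$ be independent random signs and put

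$$Z(f)=\sum_{i=1}^n\eta_i\{A_i-\pi(X_i)\}f(X_i).$$

We choose $f=(f_d)_{d\in\mathcal D_0}$ to minimize, within $\varepsilon_n$, the convex criterion

$$\Phi(f)=\mathbb E\max_{d,d'\in\mathcal D_0}\Big\{\big\|(d-d')Q-(f_d-f_{d'})N\big\|+Z(f_d-f_{d'})\Big\},\tag{4}$$

where $\|\cdot\|$ is the total variation norm. The first term measures imbalance and the second measures noise. Neither uses outcomes.

Let $\hat d_{\rm w}$ maximize $\widehat{\mathcal V}$ over $\mathcal D_0$, and let $R_n^{\rm w}$ be its largest regret over all outcome laws. We show in the Supplementary Material that

$$R_n\le R_n^{\rm w}\le2\inf_f\Phi(f)+10\varepsilon_n.\tag{5}$$

To bound (4), we write a rule as a sum of successively finer corrections and give the $l$th correction the weight $\min(r,2^{-l}b)$. Coarse features of the rule are thus weighted more nearly by importance, and fine features more nearly by overlap.

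Rule-dependent balancing was introduced by Kallus (2018), and (4) is related to the polyhedral estimates of Juditsky and Nemirovski (2020). Truncation that varies along a chain goes back at least to Ossiander (1987). See Liu et al. (2026) for recent work on clipped weights in policy learning.

### 3.2 Correctly specified rule class: using a procedure against itself

Suppose a procedure has regret at most $R$ whenever $\mathcal D$ is correctly specified. Given $d\in\mathcal D$, consider effects of the form $\tau=(2d-1)a_b\,e/2$, with $0\le e\le1$. A fixed point theorem lets us take $e$ to be the procedure's own error probability under that effect, averaged over the cells of a finite partition. Then (1) gives $\int e^2d\nu_b\le2R$.

This inequality has two consequences. The majority vote of three independent runs is close to $d$ in $\nu_b$. Also, by (2), those runs carry information of order at most $R/b$. Few well separated rules can all be recovered from so little information, which leads to (3).

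The argument treats one scale $b$ at a time, and the number of relevant scales can grow with $n$. To remove that dependence, we show that for a VC class widely separated scales can be used together in a single correctly specified prior.

### 3.3 Finite-sample properties

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Under Assumptions 1–3, for every rule class, every design and every $n\ge1$,*

$$\varepsilon_n/120\ \le\ R_n^{\rm c}\ \le\ R_n\ \le\ R_n^{\rm w}\ \le\ C\log(2n)\,\varepsilon_n .$$

Our main result replaces $\log(2n)$ by a quantity that depends only on the class.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\mathcal D$ has VC dimension at most $V$, where $V\ge1$. Then, for every design and every $n\ge1$,*

$$R_n^{\rm c}\ \le\ R_n\ \le\ R_n^{\rm w}\ \le\ C\log(2V)\,R_n^{\rm c}.$$

Any larger model has minimax regret at least $R_n^{\rm c}$, so the following is immediate.

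**Corollary 2.1.** *Under the conditions of Theorem 2, $\hat d_{\rm w}$ is minimax within a factor $C\log(2V)$ simultaneously over all sets of outcome laws that contain the correctly specified ones.*

In particular, knowing an upper bound on the degree of misspecification, and tuning the weights to it, improves the worst-case regret by at most this factor. The factor cannot be replaced by a constant.

**Theorem 3.** *For every sufficiently large $V$ there are a finite covariate space, a class of VC dimension at most $V$, a design with $\pi\equiv1/2$ and a sample size $n$ such that, under Assumptions 1–3,*

$$R_n\ \ge\ c\,\frac{\log V}{\log\log V}\,R_n^{\rm c}>0 .$$

*This remains true if the procedures defining $R_n^{\rm c}$ must take values in $\mathcal D$.*

## 4 Examples

### 4.1 Overlap weights with a correct class

Let $P$ be uniform on $[0,1]$, let $\pi\equiv1/2$, and let $Q$ be uniform on $[0,1/B]$ with $1\le B\le n$. Let $\mathcal D$ consist of the two constant rules. Then $r=4B/n$ on the support of $Q$, and (3) gives $\varepsilon_n\asymp(B/n)^{1/2}$. The importance-weighted contrast has standard deviation at most $(4B/n)^{1/2}$. Both minimax regrets are therefore of order $(B/n)^{1/2}$.

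Overlap weighting treats everyone when $\sum_i(2A_i-1)Y_i>0$. Take $Y\in\{-1,1\}$ and $\mu_a=(a-1/2)\tau$, with $\tau=t\mathbf 1_{[0,1/B]}$ and $t=\min(1/2,Bn^{-1/2})$. The class is correctly specified. The summands are signs with mean at most $n^{-1/2}/2$, so the decision is wrong with probability bounded away from zero, and the regret is of order $t$.

At $B=n^{1/2}$, overlap weighting is thus not uniformly consistent, while the minimax regret is of order $n^{-1/4}$. The optimal rule is the same in both populations, but the cost of missing it is not.

### 4.2 Smooth boundaries with vanishing overlap

Let $Q$ be uniform on $[0,1]^p$ with $p\ge2$, and let $N$ have density of order $nx_p^\gamma$ with $\gamma>1$. Let $\mathcal D$ consist of the rules $\mathbf 1\{x_p\le g(x_1,\dots,x_{p-1})\}$, with $g$ in the unit Hölder ball of order $\beta$. Put $\kappa=(p-1)/\beta$ and $h=(nb)^{-1/\gamma}$. In this example, constants may depend on the class and on the density of $N/n$.

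The measure $\nu_b$ has density of order $\min\{1,(h/x_p)^\gamma\}$ and total mass $O(h)$. Hence $M(\nu_b,\varepsilon)=1$ unless $h\gtrsim\varepsilon$. In the latter case $\varepsilon/b\gtrsim n\varepsilon^{1+\gamma}$, while $\log M\lesssim\varepsilon^{-\kappa}$ by the classical entropy bound for Hölder balls.

Conversely, let $h$ be a large multiple of $\varepsilon$. The usual packing by bumps inside the strip $\{x_p\le h\}$ gives $\log M\gtrsim\varepsilon^{-\kappa}$. Therefore

$$\varepsilon_n\asymp n^{-1/(1+\gamma+\kappa)}.$$

By Theorem 1 this is the minimax rate, up to a factor $\log n$, with or without correct specification.

## 5 Discussion

With a known design and unrestricted bounded outcomes, correct specification removes almost none of the worst-case cost of covariate shift and poor overlap. It does protect against errors in the target distribution. By (1), a procedure built for $Q$ has at most $\kappa$ times its regret under any target $Q'\le\kappa Q$. This protection can matter when the weights must be estimated, as in Chen et al. (2021), and our theorems do not cover that case.

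The absence of a margin condition is also essential. Suppose $|\tau|$ is bounded away from zero, $\pi\equiv1/2$, $\mathcal D$ consists of the two constant rules, and $P$ and $Q$ are mutually singular. Under correct specification the source data reveal the optimal rule, whereas without it they say nothing about the target. Smoothness assumptions on $\tau$ may likewise change the comparison.

We make no claim that (4) can be minimized efficiently. The factor $\log\log V$ between Theorems 2 and 3 also remains open.

# Supplementary Material

## S1 Technical proofs

For $|\tau|\le1/2$, let $\mathbb P_\tau$ be the law of the sample when $Y\in\{-1,1\}$ and $\mu_a=(a-\pi)\tau$. Its treatment effect is $\tau$. Its likelihood ratio with respect to $\mathbb P_0$ is $L_\tau=\prod_i[1+Y_i\{A_i-\pi(X_i)\}\tau(X_i)]$. Averaging over each $Y_i$ gives

$$\mathbb E_0(L_\tau L_{\tau'})\le\exp\Big(\int\tau\tau'dN\Big),\qquad \mathbb E_0(1/L_\tau)\le\exp\Big(2\int\tau^2dN\Big).\tag{S1}$$

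In particular, $\mathrm{KL}(\mathbb P_\tau\|\mathbb P_0)\le\int\tau^2dN$.

Haussler (1995) showed that, under a probability measure, a family of sets with VC dimension at most $V$ has at most $e(V+1)(2e/\delta)^V$ members that are pairwise $\delta$-separated, for $0<\delta\le1$. Consequently, if the sets lie in $F$ and $\rho$ is a finite measure, the family has a net of $\rho$-radius 1 with

$$\log(\text{size of the net})\le CV\log\{2+\rho(F)\}.\tag{S2}$$

### S1.1 Proof of (5)

Since $|\tau|\le2$, passing from $\mathcal D$ to $\mathcal D_0$ loses at most $8\varepsilon_n$ in value. The loss within $\mathcal D_0$ is at most

$$\max_{d,d'}\{\mathcal V(d)-\mathcal V(d')-\widehat{\mathcal V}(d)+\widehat{\mathcal V}(d')\}.$$

The mean of each term is at most $2\|(d-d')Q-(f_d-f_{d'})N\|$. By symmetrization, the expected maximum is at most $2\Phi(f)$ with $\eta_iY_i$ in place of $\eta_i$. The expectation over the signs is convex and even in each $Y_i$, so replacing every $Y_i$ by 1 can only increase it. Finally, $\Phi(f)\le\inf\Phi+\varepsilon_n$. ∎

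### S1.2 Proof of Theorems 1 and 2

The proof has five steps.

1. Bound $\varepsilon_n$ by $R_n^{\rm c}$.
2. Pass to the dual of (4).
3. Bound the dual for an arbitrary class.
4. For a VC class, split the covariate space into layers and bound the cost of each.
5. Charge these costs to correctly specified priors.

Three lemmas used along the way are stated and proved afterwards.

**Step 1.** Fix $R>R_n^{\rm c}$ and a procedure $\hat d$ whose regret is at most $R$ under correct specification. Fix $b>0$ and rules $d_1,\dots,d_M\in\mathcal D$, with $M\ge2$, whose pairwise $\nu_b$-distances exceed $120R$.

Let $\alpha$ range over the atoms of positive $\nu_b$-measure in the algebra generated by these rules. Draw $\xi_\alpha$ from $\nu_b$ conditioned on $\alpha$, independently of the data. Let $\tilde d$ equal $\hat d(\xi_\alpha)$ on $\alpha$ and 0 on the remaining atoms.

Fix $d=d_k$. For $e=(e_\alpha)$ in the unit cube, viewed as a function on $\mathcal X$ that vanishes on the remaining atoms, put

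$$\tau_e=(2d-1)a_be/2,\qquad \Psi(e)_\alpha=\mathbb P_{\tau_e}(\tilde d\ne d\text{ on }\alpha).$$

The map $\Psi$ is polynomial and sends the cube to itself. By Brouwer's theorem it has a fixed point $e$. The class is correctly specified under $\tau_e$, so (1) and (2) give

$$\int e^2d\nu_b\le2R,\qquad \mathrm{KL}(\mathbb P_{\tau_e}\|\mathbb P_0)\le\frac14\int e^2d\rho_b\le\frac R{2b}.$$

Let $\bar d$ be the pointwise majority of three independent copies of $\tilde d$. This device for squaring an error probability also appears in Aden-Ali et al. (2024). Under $\tau_e$,

$$\mathbb E\nu_b(\bar d\ne d)\le3\int e^2d\nu_b\le6R.$$

So the event $E_k=\{\nu_b(\bar d\ne d_k)\le60R\}$ has probability at least $0.9$ under the effect constructed for $d_k$.

The events $E_k$ are disjoint, so one of them has probability at most $1/M$ under $\mathbb P_0^{\otimes3}$. For that $k$, the data processing inequality gives

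$$\frac{3R}{2b}\ge0.9\log M-0.33\ge0.4\log M.$$

Thus $\log M(\nu_b,120R)\le4R/b$ for every $b$, and $\varepsilon_n\le120R_n^{\rm c}$.

**Step 2.** Let $\omega=(X_i,A_i,\eta_i)_{i\le n}$. The expected maximum in (4) is a supremum over randomized choices of $(d,d')$ given $\omega$. These choices form a weak\*-compact convex subset of a finite product of $L^\infty$ spaces. The objective is affine and continuous in the choice, and convex in $f$. Under these conditions the minimax theorem of Fan (1953) allows us to exchange the infimum and the supremum. We may therefore fix the joint law of $(\omega,d,d')$ before choosing $f$.

Let the random rule $D$ equal $d$ or $d'$ according to an independent fair coin. Let $d_0$ be a pointwise majority rule for the law of $D$, and put

$$s=1-2d_0,\qquad H=\{x:D(x)\ne d_0(x)\},\qquad m(x)=\mathbb P(x\in H)\le1/2 .$$

Then $D-d_0=s\mathbf 1_H$. For a set $U$ and a bounded function $g$, write

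$$\operatorname{cost}(U,g)=\|s\mathbf 1_UQ-gN\|+|Z(g)|.$$

By the triangle inequality the objective is at most $2\mathbb E\operatorname{cost}(H,f_D)$. It remains to construct $f_D$, as a function of $D$, with small expected cost. The cost is subadditive over disjoint pieces of $H$. All sets below belong to the finite algebra $\mathfrak B$ generated by $\mathcal D_0$.

**Step 3.** Put $\varepsilon=2\varepsilon_n$ and $\beta_0=2\varepsilon$. Since $\log2>1/2$, (3) shows that $\mathcal D$ has $\nu_{\beta_0}$-diameter at most $\varepsilon$. For an independent copy $D'$ of $D$,

$$\mathbb E\nu_{\beta_0}(H)\le\int2m(1-m)\,d\nu_{\beta_0}=\mathbb E\nu_{\beta_0}(D\ne D')\le\varepsilon.$$

Some value of $H$ therefore has $\nu_{\beta_0}(H)\le\varepsilon$, and so every value has $\nu_{\beta_0}(H)\le2\varepsilon$. By (2), every value of $H$ satisfies

$$\rho_b(H)\le(\beta_0/b)^2\qquad(0<b\le\beta_0).\tag{S3}$$

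For a random set $U\in\mathfrak B$, define the rate–distortion value

$$G(b)=\min_{q,\kappa}\ \mathbb E\big[\mathrm{KL}\{\kappa(\cdot\mid U)\,\|\,q\}+\rho_b(U\triangle T)\big],\qquad T\sim\kappa(\cdot\mid U).\tag{S4}$$

Here $q$ is a law on $\mathfrak B$ and $\kappa$ is a Markov kernel. If $U=H\cap F$ for a fixed $F$, a maximal packing of $\mathcal D_0$ provides a net for the values of $U$. Lemma 1(b) and (3) then give

$$bG(b)\le2\varepsilon\quad\text{for all }b>0.\tag{S5}$$

Apply Lemma 2 to $U=H$, with $\beta=\beta_0$, $\vartheta=1$ and $k=\lceil\log_2n\rceil$. The expected cost is at most $C\varepsilon\log(2n)$. With (5) and Step 1, this proves Theorem 1.

**Step 4.** Now let $\mathcal D$ have VC dimension at most $V$. The same bound holds for the values of $H$. Let $\Lambda$ be the least power of 2 with $\Lambda\ge C_0V^2$, where $C_0$ is a large absolute constant. Put

$$K_j=\Lambda^j,\qquad L=2\log_2\Lambda\le C\log(2V).$$

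Define the layers

$$\mathcal X_0=\{m\ge e^{-K_1}\},\qquad \mathcal X_j=\{e^{-K_{j+1}}\le m<e^{-K_j}\}\quad(j\ge1).$$

Only finitely many are nonempty, and together they cover $H$ almost surely. By (S3),

$$\rho_{\beta_0}(\mathcal X_j)\le e^{K_{j+1}}\,\mathbb E\rho_{\beta_0}(H)\le e^{K_{j+1}}.$$

Take $U=H\cap\mathcal X_j$ and $\beta\in[\beta_0K_j^{-4},\beta_0]$, and put $b_l=2^{-l}\beta$. Under any conditional law of $U$, Lemma 1(b), (2) and (S2) give $G(b_l)\le CV(l+K_{j+1})$. Since $2^L=\Lambda^2$,

$$\sum_{l>L}b_lG(b_l)\le C\beta K_j.\tag{S6}$$

From now on we apply Lemma 2 with $k$ so large that $nb_k\le\beta$.

For layer 0, take $\beta=\beta_0$. By (S5) and (S6), its expected cost is at most $CL\varepsilon$.

For $j\ge1$, we let $\beta$ depend on $U$. It is the smallest element of the grid $\{2^{-i}\beta_0:0\le i\le4\log_2K_j\}$ such that

$$\rho_\beta(U)\le K_j.\tag{S7}$$

By (S3), $\beta_0$ always qualifies. Call the event on which $\beta$ takes a given value a *cell*, and let $\vartheta>0$ be its probability.

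On each cell, compute (S4) for the conditional law of $U$. Let $T_l$ be the optimal random set at scale $b_l$, and put

$$\Delta=\max_{0\le l\le L}\mathbb E\{\nu_{b_l}(U\triangle T_l)\mid\text{cell}\}.$$

By (S7) and Lemma 1(a) and (c), for $l\le L$,

$$G(b_l)\le K_j+3\sum_{i<l}\Delta/b_i\le K_j+3\Delta/b_l.$$

Lemma 2 and (S6) now bound the conditional expected cost by $CL(\beta K_j+\Delta)+C\beta\log(1/\vartheta)$.

We use the inequality $\vartheta\log(1/\vartheta)\le\vartheta K_j+e^{-K_j}$, and note that layer $j$ has at most $1+4\log_2K_j$ cells. Summing over cells and layers gives a function $f_D$ with

$$\mathbb E\operatorname{cost}(H,f_D)\le CL\Big\{\varepsilon+\sum_{j\ge1}\sum_{\text{cells}}\vartheta(\beta K_j+\Delta)\Big\}.\tag{S8}$$

Consider the cell with $\beta=\beta_0K_j^{-4}$, the smallest grid value. Lemma 1(a) and (2) give $\Delta\le\Lambda^2\beta K_j\le\beta_0/K_j$. These cells contribute $O(\varepsilon)$ in total to the double sum. On every other cell, minimality of $\beta$ and (2) give

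$$\rho_\beta(U)>K_j/4.\tag{S9}$$

**Step 5.** On each remaining cell we construct a scale $b\in[\beta/\Lambda^2,\beta]$ and a random set $B\subset U$ with two properties:

$$\mathbb E\{\nu_b(B)\mid\text{cell}\}\ge(\beta K_j+\Delta)/8,\tag{S10}$$

$$\mathbb E\{e^{\rho_b(B\cap F)}\mid\text{cell}\}\le e^{K_j}\quad\text{for every fixed value }F\text{ of }H.\tag{S11}$$

For any such scale we have $b\ge\beta_0K_j^{-6}$. Hence (S7), (2) and (S3) give $\rho_b(U)\le K_{j+4}$ and $\rho_b(F)\le K_j^{12}$.

*(Case 1: $\Delta\le\beta K_j$.)* Take $b=\beta$ and $B=U$. Then (S10) follows from (S9), and (S11) from (S7).

*(Case 2: $\Delta>\beta K_j$.)* Let $l$ attain the maximum defining $\Delta$. Take $b=b_l$ and $B=U\setminus T_l$. In this paragraph, expectations are conditional on the cell. Lemma 1(d) bounds the logarithm of the left side of (S11) by $CV\log(2+K_j^{12})$. This is at most $K_j$ when $C_0$ is large. Next,

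$$\mathbb E\rho_b(T_l)\le\mathbb E\rho_b(U)+G(b)\le2K_{j+4}.$$

Lemma 1(d) with $F=T_l$ and Jensen's inequality therefore give

$$\mathbb E\rho_b(T_l\setminus U)\le CV\log(2+2K_{j+4})\le K_j/2 .$$

Thus $\mathbb E\nu_b(B)\ge\Delta-bK_j/2\ge\Delta/2$, which proves (S10).

Define $t_j=a_b\mathbf 1_B$, with $B=\emptyset$ on the cell with the smallest grid value. The auxiliary sets for different layers are drawn independently given $D$. Fix a residue class $I$ of positive integers modulo 5, and put $t=\sum_{j\in I}t_j$. Then $0\le t\le\mathbf 1_H$. We verify the two conditions of Lemma 3.

Let primes denote an independent copy of the whole construction, and put $O_j=\int t_jt_j'\,dN$. By (2),

$$O_j\le\tfrac12\{\rho_b(B\cap H')+\rho_{b'}(B'\cap H)\}.$$

The set $H'$ is independent of $(b,B)$, and $m<e^{-K_j}$ on $\mathcal X_j$. With (S11) and convexity of the exponential, this yields

$$O_j\le K_{j+4},\qquad \mathbb EO_j\le K_{j+4}e^{-K_j},\qquad \mathbb Ee^{O_j}\le e^{K_j}.$$

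Let $j$ be the largest index in $I$ with $O_j>2^{-j}$. The later indices contribute at most 1 to $\sum_{i\in I}O_i$. The earlier ones are at most $j-5$, so they contribute at most $2K_{j-1}\le K_j$. If there is no such $j$, the sum is at most 1. The Cauchy–Schwarz and Markov inequalities give

$$\begin{aligned}\mathbb E\exp\Big(\frac18\int tt'dN\Big)&\le e^{1/8}\Big\{1+\sum_{j\in I}e^{K_j/8}\big(\mathbb Ee^{O_j/4}\big)^{1/2}\,\mathbb P(O_j>2^{-j})^{1/2}\Big\}\\&\le e^{1/8}\Big\{1+\sum_{j\ge1}(2^jK_{j+4})^{1/2}e^{-K_j/4}\Big\}\le C,\end{aligned}$$

where the last step uses $2^jK_{j+4}\le K_j^6$. This is the first condition.

For the second, on $\mathcal X_j$ the pointwise maximum $t^*$ of $t$ is at most $a_{b^-}$, where $b^-=\beta_0K_j^{-6}$. By (2) and (S3),

$$\int_{\mathcal X_j}(t^*)^2m^{3/2}dN\le e^{-K_j/2}\,\mathbb E\rho_{b^-}(H)\le K_j^{12}e^{-K_j/2}.$$

The sum over $j$ is bounded by an absolute constant.

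Lemma 3 now gives $\mathbb E\int t\,dQ\le CR_n^{\rm c}$. Summing over the five residue classes and using (S10), the double sum in (S8) is at most $C(\varepsilon+R_n^{\rm c})$. Step 1 gives $\varepsilon\le240R_n^{\rm c}$. Hence $\inf\Phi\le CLR_n^{\rm c}$, and Theorem 2 follows from (5). ∎

**Lemma 1.** *The minimum in (S4) is attained. Let $T$ be the random set of an optimal pair at scale $b$. Then:*

*(a) $G(b)\le\mathbb E\rho_b(U)$.*

*(b) If the values of $U$ have a net in $\mathfrak B$ of size $M$ and $\rho_b$-radius $\delta$, then $G(b)\le\log M+\delta$.*

*(c) $G(b/2)\le G(b)+3\mathbb E\rho_b(U\triangle T)$.*

*(d) If the values of $U$ have VC dimension at most $V$, then for every $F\in\mathfrak B$, possibly depending on $T$,*

$$\log\mathbb E\big[e^{\rho_b((U\triangle T)\cap F)}\mid T\big]\le CV\log\{2+\rho_b(F)\}.$$

*Proof.* Write $\rho=\rho_b$. For fixed $q$ the optimal kernel is

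$$\kappa(S\mid U)=\frac{q(S)e^{-\rho(U\triangle S)}}{z(U)},\qquad z(U)=\sum_Sq(S)e^{-\rho(U\triangle S)}.$$

Its value $-\mathbb E\log z(U)$ is continuous in $q$, so the minimum exists. For (a), take the set in (S4) to be empty. For (b), take $q$ uniform on the net and map $U$ to a nearest element. For (c), keep the optimal pair at scale $b$ and use $\rho_{b/2}\le4\rho_b$.

For (d) we use the optimality condition of rate–distortion theory (Blahut, 1972). Moving the optimal $q$ towards the point mass at $S$ shows that

$$\varphi(S):=\mathbb E\{e^{-\rho(U\triangle S)}/z(U)\}\le1\qquad\text{for all }S\in\mathfrak B.$$

Since $\sum_Sq(S)\varphi(S)=1$, equality holds on the support of $q$. The conditional law of $U$ given $T$ therefore has density $e^{-\rho(U\triangle T)}/z(U)$ with respect to the law of $U$. Writing $W=U\triangle T$, we obtain

$$\mathbb E\{e^{\rho(W)-\rho(W\triangle S)}\mid T\}=\varphi(T\triangle S)\le1\qquad\text{for all }S\in\mathfrak B.\tag{S12}$$

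This is an analogue of the spread condition in Frankston et al. (2021).

Given $T$, the possible sets $W\cap F$ have VC dimension at most $V$. Choose a net for them as in (S2). If $S$ is within distance 1 of $W\cap F$, then $\rho(W\triangle S)\le\rho(W\setminus F)+1$. Hence

$$e^{\rho(W\cap F)}\le e\sum_{S\in\text{net}}e^{\rho(W)-\rho(W\triangle S)}.$$

Now take conditional expectations and apply (S12). ∎

**Lemma 2.** *Let $U\in\mathfrak B$ be a random set, arbitrarily dependent on $\omega$, and let $E$ be an event of probability $\vartheta>0$. Compute $G$ for the law of $U$ given $E$. Fix $\beta>0$ and an integer $k\ge0$, and put $b_l=2^{-l}\beta$. There is a bounded function $f_U$, determined by $U$, such that*

$$\mathbb E\{\operatorname{cost}(U,f_U)\mid E\}\le C\Big[\mathbb E\{\nu_\beta(U)\mid E\}+\sum_{l=0}^kb_lG(b_l)+\beta\log\frac2\vartheta+nb_k\Big].$$

*Proof.* We chain with relative entropy, as in Audibert and Bousquet (2007) and Asadi et al. (2018). Work conditionally on $E$. Let $(q_l,\kappa_l)$ be optimal at scale $b_l$. Given $U$, draw the sets $T_l\sim\kappa_l(\cdot\mid U)$ independently of each other and of $\omega$. Put $T_{-1}=\emptyset$, with $q_{-1}$ its point mass, and define

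$$g_l=s\,a_{b_l}(\mathbf 1_{T_l}-\mathbf 1_{T_{l-1}}),\qquad g=\sum_{l=0}^kb_lg_l .$$

Let $f_U$ be the average of $g$ over the sets $T_l$. By convexity it suffices to bound the expected cost of $g$.

By (2),

$$\|s\mathbf 1_UQ-gN\|\le\nu_{b_k}(U\triangle T_k)+nb_k+\sum_{l=0}^k\nu_{b_l}(T_l\triangle T_{l-1}).$$

The first term has mean at most $b_kG(b_k)$. For $l\ge1$, the $l$th summand has mean at most $b_lG(b_l)+2b_{l-1}G(b_{l-1})$. For $l=0$, its mean is at most $\beta G(\beta)+\mathbb E\nu_\beta(U)$.

For the noise, consider a reference law under which $\omega$ has its unconditional law and $T_{l-1},T_l$ are drawn independently from $q_{l-1},q_l$. Since $\cosh y\le1+y^2$ for $|y|\le1$, (2) shows that

$$\exp\{|Z(g_l)|-\rho_{b_l}(T_l\triangle T_{l-1})\}$$

has reference mean at most 2. By the chain rule and convexity, the actual law of $(\omega,T_{l-1},T_l)$ has relative entropy at most $\log(1/\vartheta)+G(b_{l-1})+G(b_l)$ from the reference law. The term $G(b_{l-1})$ is omitted when $l=0$. The entropy variational inequality gives

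$$\mathbb E|Z(g_l)|\le\log(2/\vartheta)+G(b_{l-1})+G(b_l)+\mathbb E\rho_{b_l}(T_l\triangle T_{l-1}).$$

Multiply by $b_l$ and sum over $l$. ∎

**Lemma 3.** *Let $D,d_0,s,H,m$ be as in Step 2. Let $t$ be a random function with finitely many possible values, such that $0\le t\le\mathbf 1_H$. Let $t^*$ be the pointwise maximum of those values and $t'$ an independent copy of $t$. Suppose that*

$$\mathbb E\exp\Big(\frac18\int tt'dN\Big)\le C_1,\qquad \int(t^*)^2m^{3/2}dN\le C_1 .$$

*Then $\mathbb E\int t\,dQ\le C_2R_n^{\rm c}$, where $C_2$ depends only on $C_1$.*

*Proof.* The first condition is the usual second moment condition of combinatorial testing (Addario-Berry et al., 2010). In this proof, constants may depend on $C_1$.

Fix $R>R_n^{\rm c}$ and a procedure with regret at most $R$ under correct specification. Put $\bar t=\mathbb Et$. Where $\bar t>0$, define $p=\bar t/t^*\le m$ and $h=\bar t\,p^{-1/4}=t^*p^{3/4}$. Elsewhere set $h=0$. Then $h\le1$ and $\int h^2dN\le C_1$. Let $E_x=\{\hat d(x)\ne d_0(x)\}$ and $e_0(x)=\mathbb P_0(E_x)$.

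First take $\tau=-sh\mathbf 1_{H^c}/2$, for which $D$ is optimal. By (S1) and the Cauchy–Schwarz inequality,

$$\mathbb P_\tau(E_x)\ge e_0(x)^2/\mathbb E_0(1/L_\tau)\ge c\,e_0(x)^2.$$

Averaging (1) over $D$ and using $1-m\ge1/2$ gives

$$\int h\,e_0^2\,dQ\le CR.\tag{S13}$$

Next take $\tau=st/12$, for which $D$ is again optimal. Where $\bar t(x)>0$, put $g(x)=\mathbb E\{t(x)\mathbb P_{st/12}(E_x)\}/\bar t(x)$. Averaging (1) gives

$$\int\bar t\,(1-g)\,dQ\le12R.\tag{S14}$$

The number $g(x)$ is the probability of $E_x$ under a mixture of the laws $\mathbb P_{st/12}$. The mixing law has density $t(x)/\bar t(x)\le1/p(x)$ with respect to the law of $t$. Write $\tilde{\mathbb E}$ for expectation over two independent draws from it. By the Cauchy–Schwarz inequality, (S1) and Jensen's inequality,

$$g(x)^2\le e_0(x)\,\tilde{\mathbb E}\exp\Big(\frac1{144}\int tt'dN\Big)\le e_0(x)\Big\{\frac{C_1}{p(x)^2}\Big\}^{1/18}.$$

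Since $p\le1$, it follows that $\bar tg^4\le Che_0^2$. Finally, $1\le4(1-g)+g^4$. Multiply this inequality by $\bar t$, integrate against $Q$, and apply (S13) and (S14). Then let $R\downarrow R_n^{\rm c}$. ∎

### S1.3 Proof of Theorem 3

We build a class whose rules are paths in a tree with $J$ levels. Without correct specification, every node can carry a signal and every level contributes to the regret. With it, few nodes can carry a signal comparable to that of the optimal path, and a quadratic statistic finds them.

**Step 1: construction.** Let $J\ge2$ and $K=C_0J^4$, where $C_0$ is a large even absolute constant. Put $k_j=K^j$ for $j\ge0$ and $B_j=k_je^{2k_{j-1}}$ for $j\ge1$.

Call a sign vector *balanced* if its entries sum to zero. A rule is indexed by $u=(u_1,\dots,u_J)$, where each $u_j\in\{-1,1\}^{k_j}$ is balanced. Let $\mathcal U_j$ be the set of prefixes $(u_1,\dots,u_{j-1})$, so that $|\mathcal U_j|\le e^{2k_{j-1}}$.

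The covariate space is the disjoint union of the sets $\mathcal X_j=\{1,\dots,k_j\}^{\mathcal U_j}$, $j=1,\dots,J$. Let $\lambda_j$ be the uniform law on $\mathcal X_j$. Define $d_u$ by

$$2d_u(x)-1=u_j(x_v)\qquad\text{for }x\in\mathcal X_j,\ v=(u_1,\dots,u_{j-1}).$$

The VC dimension is at most $\log_2|\mathcal D|\le2K^J$. With $\zeta=1/\sum_jB_j$ and $S=\sum_jk_jB_j^2$, take

$$\pi\equiv\tfrac12,\qquad Q=\zeta\sum_jB_j\lambda_j,\qquad P=\sum_jp_j\lambda_j,\qquad p_j=k_jB_j^2/S,\qquad n=3\lfloor S/100\rfloor .$$

Up to a term that does not depend on $u$,

$$\mathcal V(d_u)=\frac\zeta2\sum_{j=1}^JW_j(u),\qquad W_j(u)=B_j\int\tau\,(2d_u-1)\,d\lambda_j .$$

**Step 2: $R_n\ge\zeta J/8$.** For every $j$ and every $v\in\mathcal U_j$, draw an independent uniform balanced vector $\sigma_v\in\{-1,1\}^{k_j}$. On $\mathcal X_j$, put

$$\tau(x)=B_j^{-1}\sum_{v\in\mathcal U_j}\sigma_v(x_v).$$

Then $|\tau|\le1/2$, and we sample from $\mathbb P_\tau$. The coordinates $x_v$ are independent under $\lambda_j$, so $W_j(u)=\langle\sigma_v,u_j\rangle/k_j$, where $v$ is the prefix of $u$. Choosing $u_j=\sigma_v$ at each level in turn gives $\sum_jW_j=J$.

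Let $\hat u$ be the output of a procedure, and fix $v\in\mathcal U_j$. If the term indexed by $v$ is deleted from $\tau$, then $\hat u$ is independent of $\sigma_v$. In that case Hoeffding's inequality for sampling without replacement shows that the event $\{\langle\sigma_v,\hat u_j\rangle>k_j/2\}$ has probability at most $e^{-k_j/16}$.

The likelihood ratio for restoring the deleted term has second moment at most $\exp(np_j/B_j^2)\le e^{0.03k_j}$. By the Cauchy–Schwarz inequality, the true probability of the event is at most $e^{-k_j/64}$. The union of these events over $v\in\mathcal U_j$ has probability at most $1/2$. Hence $\mathbb EW_j(\hat u)\le3/4$ for every $j$, and the Bayes regret is at least $\zeta J/8$.

**Step 3: a procedure for the correctly specified case.** For $v\in\mathcal U_j$, define $\theta_v\in\mathbb R^{k_j}$ by

$$\theta_v(i)=B_jk_j^{1/2}\int\tau(x)\{\mathbf 1(x_v=i)-1/k_j\}\,d\lambda_j(x).$$

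Then $W_j(u)=\langle\theta_v,u_j\rangle/k_j^{1/2}$ when $v$ is the prefix of $u$.

Split the sample into three equal folds. On each fold, estimate $\theta_v(i)$ without bias by the average of

$$2(2A-1)Y\,p_j^{-1}B_jk_j^{1/2}\,\mathbf 1(X\in\mathcal X_j)\{\mathbf 1(X_v=i)-1/k_j\}.$$

Call the three estimates $\hat\theta_v^{(1)},\hat\theta_v^{(2)},\hat\theta_v^{(3)}$. For a unit vector $y$, the quantity $\langle y,\hat\theta_v\rangle$ has variance at most $C/k_j$. It is a sum of independent terms bounded by $C/(B_jk_j^{1/2})\le C/k_j$. Bernstein's inequality gives, with probability at least $1-2e^{-z}$,

$$|\langle y,\hat\theta_v-\theta_v\rangle|\le C\{(z/k_j)^{1/2}+z/k_j\}.\tag{S15}$$

Let $\mathcal L_j$ consist of the $k_j^2$ prefixes in $\mathcal U_j$ with the largest values of $T_v=\langle\hat\theta_v^{(1)},\hat\theta_v^{(2)}\rangle$, or of all prefixes if there are fewer. Let $\mathcal C_j$ consist of those $u$ whose prefix lies in $\mathcal L_j$, with $u_j$ arbitrary and each later $u_i$ set to a fixed default. The procedure maximizes the third-fold estimate of $\sum_iW_i(u)$ over $\bigcup_j\mathcal C_j$. It takes values in $\mathcal D$.

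Condition on the first two folds. Within $\mathcal C_j$, the number of distinct values of $(u_1,\dots,u_i)$ is at most $k_j^2$ for $i<j$, and at most $k_j^22^{k_j}$ for $i\ge j$. Also $\log(J^2k_J^2)\le k_1$. Apply (S15) at level $i$, with $z+k_1$ in place of $z$ for $i<j$, and with $z+2k_j$ for $i\ge j$. The resulting sums over $i$ are geometric. By a union bound, the estimation error over all candidates is at most $C(1+z)$ with probability at least $1-2e^{-z}$. The expected regret relative to the best candidate is therefore at most $C\zeta$.

**Step 4: the list contains a good candidate.** Suppose $(2d_{u^*}-1)\tau\ge0$, and put $w_j=B_j\int|\tau|\,d\lambda_j\le2B_j$. Then $W_j(u^*)=w_j$, and $|W_j(u)|\le w_j$ for every $u$.

If every $w_j$ is less than $1/J$, every rule has regret at most $\zeta$. Otherwise, let $j$ be the last level with $w:=w_j\ge1/J$, and let $v^*\in\mathcal U_j$ be the prefix of $u^*$. If $v^*\in\mathcal L_j$, some candidate agrees with $u^*$ through level $j$ and has regret at most $\zeta$. In any event, every rule has regret at most $\zeta\sum_iw_i\le C\zeta B_j$. It therefore suffices to prove

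$$\mathbb P(v^*\notin\mathcal L_j)\le C/B_j.\tag{S16}$$

This is trivial for $j=1$, so let $j\ge2$.

Write $|\cdot|$ for the Euclidean norm. Since $W_j(u^*)=w$, we have $|\theta_{v^*}|\ge w$. We show that few prefixes have $|\theta_v|>w/2$.

Put $w_\pm=B_j\int\tau_\pm\,d\lambda_j$, and let $\lambda^\pm$ be the probability measure proportional to $\tau_\pm\lambda_j$, omitting a part of mass zero. Its density with respect to $\lambda_j$ is at most $2B_j/w_\pm$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, the marginals $\lambda_v^\pm$ therefore satisfy

$$\sum_v\|\lambda_v^\pm-\text{uniform}\|_1^2\le2\log(2B_j/w_\pm).$$

Now $\theta_v=k_j^{1/2}\sum_\pm\pm w_\pm(\lambda_v^\pm-\text{uniform})$, and $y^2\log(2eB_j/y)$ is increasing on $(0,2B_j]$. Hence

$$\sum_v|\theta_v|^2\le4k_j\sum_\pm w_\pm^2\log(2B_j/w_\pm)\le8k_jw^2\log(2eB_jJ).$$

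So at most $32k_j\log(2eB_jJ)\le k_j^2$ prefixes have $|\theta_v|>w/2$.

By (S15) and a $1/2$-net of the unit sphere, $|\hat\theta_v^{(1)}-\theta_v|\le C$ except with probability $2e^{-k_j}$. Expand $T_v-|\theta_v|^2$ into two linear terms and the inner product of the two errors. Apply (S15) to each with $z=5k_{j-1}$, conditioning on the first fold for the last. A union bound over $v$ shows that, except with probability $8e^{-3k_{j-1}}\le8/B_j$,

$$\big|T_v-|\theta_v|^2\big|\le C(1+|\theta_v|)K^{-1/2}\le(w^2+w|\theta_v|)/8\qquad\text{for all }v\in\mathcal U_j.$$

The second inequality uses $w\ge1/J$ and $K=C_0J^4$. On this event $T_{v^*}\ge3w^2/4$, while $T_v<w^2/2$ whenever $|\theta_v|\le w/2$. Hence $v^*\in\mathcal L_j$, which proves (S16).

Steps 3 and 4 give $R_n^{\rm c}\le C\zeta$, with a procedure that takes values in $\mathcal D$. Step 2 then gives $R_n\ge cJR_n^{\rm c}$, and $R_n^{\rm c}>0$ by Theorem 2. Given $V$, take the largest $J$ with $2(C_0J^4)^J\le V$. For large $V$ this satisfies $J\ge c\log V/\log\log V$. ∎
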